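\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]

\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\sign}{sign}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\begin{center}
\Large{How efficient can a weight vector from an incomplete\\ pairwise comparison matrix be?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A weight vector is efficient if the approximation of a matrix element cannot be improved without impairing that of another one. We call it $\rho$-efficient if every change improves at most $\rho$ times as many elements as it impairs. We show that no constant $\rho$ can be guaranteed for incomplete pairwise comparison matrices, whatever the weighting method: for every $n\ge 8$ there is an $n\times n$ matrix with a connected series-parallel graph for which every weight vector needs $\rho\ge\lfloor\log_8 n\rfloor/4$. On series-parallel graphs this logarithmic order is attained by a linear program. For an arbitrary connected graph we give a linear program whose solutions have $\rho=\exp(O(\sqrt{\log n\log\log n}))$, whereas the eigenvector and logarithmic least squares methods can need $\rho=n-1$. These solutions cannot be improved in more than a $1-1/(128\log_2 n)$ fraction of the known non-diagonal positions. The exact order of $\rho$ on arbitrary graphs remains open.

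\vspace{.5em}
\noindent\textit{Keywords}: multiple criteria analysis, incomplete pairwise comparison matrix, efficiency, unpopularity factor, lower bound, linear programming
\end{abstract}

\section{Introduction}\label{sec:1}

\subsection{Incomplete pairwise comparison matrices}

Suppose that $n\ge3$ items are compared in pairs, and $a_{ij}>0$ tells how many times item $i$ is preferred to item $j$, with $a_{ji}=1/a_{ij}$ \cite{Saaty}. If only some of the pairs are compared, then $\bA=[a_{ij}]$ is an \emph{incomplete pairwise comparison matrix} \cite{Harker}; see \cite{CsatoBozoki} for a survey. Its \emph{graph} $G=(V,E)$ has the items as vertices and the compared pairs as edges. We assume throughout that $G$ is connected, and write $m=|E|$. A \emph{known position} is an ordered pair $(i,j)$ with $\{i,j\}\in E$.

A weighting method has to find a positive vector $\bw=(w_1,\dots,w_n)^\top$ for which the errors
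\begin{equation}\label{eq:errors}
\left|a_{ij}-\frac{w_i}{w_j}\right|
\end{equation}
in the $2m$ known positions are small. Both the eigenvector method and the logarithmic least squares method extend to this setting and give a unique weight vector up to scaling \cite{BFR}.

\subsection{Efficiency and the number of improved positions}

A weight vector $\bw'$ \emph{improves} $\bw$ in a known position if its error (\ref{eq:errors}) there is strictly smaller, and \emph{impairs} $\bw$ if its error is strictly larger. The vector $\bw$ is \emph{efficient} if every $\bw'$ that improves it somewhere also impairs it somewhere. It is \emph{weakly efficient} if no $\bw'$ improves it in all known positions.

These properties have been studied mainly for complete matrices. Blanquero, Carrizosa and Conde \cite{BCC} characterized efficiency by the strong connectivity of a digraph, and found that the principal eigenvector can be inefficient. Boz\'oki and F\"ul\"op \cite{BF} proved that the eigenvector is weakly efficient, and gave a linear program that replaces an inefficient vector by an efficient dominating one. Furtado and Johnson described all efficient vectors \cite{FJ1} and constructed extensions of a matrix with efficient and with inefficient eigenvectors \cite{FJ2}. Fernandes \cite{Fernandes} analysed the digraph in the inefficient case. Further results are reviewed in \cite{BozokiCsato}.

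Efficiency accepts a weight vector even if a thousand of its errors can be reduced at the price of increasing one. It is natural to ask whether a stronger guarantee is available.

\begin{definition}\label{def:rho}
Let $\rho\ge0$. A weight vector $\bw$ is \emph{$\rho$-efficient} for $\bA$ if, for every positive vector $\bw'$, the number of positions in which $\bw'$ improves $\bw$ is at most $\rho$ times the number of positions in which $\bw'$ impairs $\bw$.
\end{definition}

A vector is efficient if and only if it is $\rho$-efficient for some finite $\rho$. Lemma \ref{lem:direction} below shows that $\rho=m-1$ is then sufficient. The usual methods cannot promise more.

\begin{example}\label{ex:cycle}
Let $G$ be a cycle and let $a_{12}=a_{23}=\dots=a_{n-1,n}=a_{n1}=2$. For $n=4$, with $*$ standing for a missing element,
\[
\bA=\begin{pmatrix}
1&2&*&1/2\\ 1/2&1&2&*\\ *&1/2&1&2\\ 2&*&1/2&1
\end{pmatrix}.
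\]
By symmetry, every method whose result is unique up to scaling and independent of the labelling of the items gives equal weights. This includes the two methods of \cite{BFR}. The vector $w'_i=2^{-i}$ reproduces $n-1$ of the $n$ comparisons exactly and impairs only the last one. Hence equal weights are not $\rho$-efficient for any $\rho<n-1$. In contrast, $\bw'$ is $1$-efficient: only one comparison can be improved, and every change other than a rescaling impairs one of the others.
\end{example}

In this example the method is at fault. We shall see that for other matrices no good weight vector exists.

\subsection{Counting improved objectives in other models}

If the known positions are regarded as voters, the least $\rho$ in Definition \ref{def:rho} is the \emph{unpopularity factor}, introduced for matchings by McCutchen \cite{McCutchen}. Huang and Kavitha \cite{HuangKavitha} showed that its best possible worst-case value in the roommates problem is logarithmic. Geoffrion's proper efficiency \cite{Geoffrion} also bounds a trade-off, but it compares the sizes of the changes rather than their numbers. We are not aware of earlier bounds on the unpopularity factor for incomplete pairwise comparison matrices.

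The corresponding strengthening of weak efficiency asks for a weight vector that cannot be improved in a large fraction of the positions. This is the subject of supermajority equilibria \cite{Greenberg} and of regression depth. The theorem of Amenta, Bern, Eppstein and Teng \cite{ABET}, applied to the $n-1$ free logarithmic weights, gives a vector that cannot be improved in more than a $1-1/n$ fraction of the positions. It makes no use of the graph structure.

Our proofs borrow several tools. The examples are subdivisions of the diamond graphs, a standard source of logarithmic lower bounds \cite{GNRS,ImaseWaxman}. The linear programs are weighted forms of the logarithmic least absolute values model of Cook and Kress \cite{CookKress}. Counting the backward arcs of an ordering by flow conservation across a cut is the basic step of Huang, Ma, Shapira, Sudakov and Yuster \cite{HMSSY}. The decomposition in Section \ref{sec:5} is a variant of the expander hierarchy of Goranci, R\"acke, Saranurak and Tan \cite{GRST}.

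\subsection{Results of the paper}

Section \ref{sec:2} gives a combinatorial form of Definition \ref{def:rho} and introduces the linear program. The lower bound is proved in Section \ref{sec:3}: for $n\ge8$, some incomplete matrices with a series-parallel graph have no $\rho$-efficient weight vector with $\rho<\lfloor\log_8n\rfloor/4$ (Theorem \ref{thm:lower}). Thus, for incomplete matrices, neither a weighting method nor a correction step like that of \cite{BF} can strengthen efficiency to $\rho$-efficiency with a constant $\rho$.

Section \ref{sec:4} shows that the bound has the right order on series-parallel graphs, where $\rho=12\log_2m+3$ is always attainable (Theorem \ref{thm:sp}). Section \ref{sec:5} treats all connected graphs (Theorem \ref{thm:general}). There $\rho=n^{o(1)}$ is attainable, so no construction can raise the lower bound to a positive power of $n$. The same weight vector reduces the fraction $1-1/n$ above to $1-1/(128\log_2n)$, an improvement for large $n$. Section \ref{sec:6} lists what remains open.

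\section{An equivalent definition and a linear program}\label{sec:2}

Let $b_{ij}=\log a_{ij}$ and $v_i=\log w_i$. The \emph{residual} of a known position is
\[
r_{ij}=b_{ij}-v_i+v_j=-r_{ji}.
\]
Let $\bx\in\mathbb{R}^n$ be a direction of change. An edge $\{i,j\}$ with $x_i>x_j$ is \emph{gained} by $\bx$ if $r_{ij}>0$, and \emph{lost} if $r_{ij}\le0$. Edges with $x_i=x_j$ are neither gained nor lost. The numbers of gained and lost edges are denoted by $\gain(\bx)$ and $\loss(\bx)$. They do not change if a strictly increasing function is applied to the coordinates of $\bx$.

\begin{lemma}\label{lem:direction}
A weight vector $\bw$ is $\rho$-efficient if and only if $\gain(\bx)\le\rho\loss(\bx)$ for all $\bx\in\mathbb{R}^n$. The largest number of positions in which a single vector improves $\bw$ is $2\max_{\bx}\gain(\bx)$.
\end{lemma}

\begin{proof}
Every positive vector has the form $w'_i=w_i\exp(x_i)$. If $x_i=x_j$, then the errors in $(i,j)$ and $(j,i)$ are unchanged. If $x_i>x_j$ and the edge is lost, then $w'_i/w'_j>w_i/w_j\ge a_{ij}$, so both positions are impaired. Hence at most $2\gain(\bx)$ positions are improved and at least $2\loss(\bx)$ are impaired. Both counts become exact when $\bx$ is replaced by $\varepsilon\bx$ with a small $\varepsilon>0$, because then $w_i/w_j<w'_i/w'_j<a_{ij}$ on every gained edge with $x_i>x_j$.
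\end{proof}

Given positive coefficients $c_{ij}=c_{ji}$ on the edges, consider the following linear program in the variables $v_i$ and $\delta_{ij}$:
\begin{equation}\label{eq:LP}
\begin{aligned}
\min\ &\sum_{\{i,j\}\in E,\ i<j}c_{ij}\delta_{ij}\\
&-\delta_{ij}\le b_{ij}-v_i+v_j\le\delta_{ij}\qquad\text{for all }\{i,j\}\in E,\ i<j,\\
&\ v_1=0.
\end{aligned}
\end{equation}
It is feasible and bounded below, so it has an optimal solution. We call $\bw=\exp(\bv)$ a \emph{solution of} (\ref{eq:LP}) if $\bv$ is part of an optimal solution.

A \emph{flow} assigns numbers $f_{ij}=-f_{ji}$ to the edges. It is a \emph{circulation} if the net outflow $\sum_jf_{ij}$ is zero at every vertex $i$. The net outflow from every set of vertices is then zero as well.

\begin{lemma}\label{lem:flow}
For every solution of (\ref{eq:LP}) there is a circulation $f$ with $|f_{ij}|\le c_{ij}$ on all edges and $f_{ij}=c_{ij}$ whenever $r_{ij}>0$. In particular, for every direction $\bx$ and every edge with $x_i>x_j$,
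\begin{equation}\label{eq:flow}
f_{ij}=c_{ij}\ \text{ if the edge is gained},\qquad f_{ij}\ge-c_{ij}\ \text{ if it is lost}.
\end{equation}
\end{lemma}

\begin{proof}
Adding a constant to $\bv$ does not change the residuals. So $\bv$ minimizes the convex function $\sum c_{ij}|r_{ij}|$ on $\mathbb{R}^n$, and zero is a subgradient there. This means that there are numbers $g_{ij}=-g_{ji}\in[-1,1]$, equal to $\sign r_{ij}$ when $r_{ij}\ne0$, with $\sum_jc_{ij}g_{ij}=0$ for all $i$. Put $f_{ij}=c_{ij}g_{ij}$.
\end{proof}

\begin{remark}
Missing elements are essential for our lower bound. Let $G$ be complete, take a solution of (\ref{eq:LP}) with all $c_{ij}=1$, and let $S$ and $S'$ be the sets on which $\bx$ is above and below its median. By (\ref{eq:flow}), at least half of the edges leaving $S$ are lost, so $\loss(\bx)\ge n|S|/4$. The same holds for $S'$. This gives the crude but constant bound $\gain(\bx)\le n(|S|+|S'|)\le8\loss(\bx)$.
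\end{remark}

On other graphs equal coefficients can be poor, whichever optimal solution is chosen.

\begin{example}\label{ex:unweighted}
Take $q\ge3$ hubs $1,\dots,q$, numbered cyclically. For each hub $i$ and each $k=1,\dots,q$, add an item $u$ with $a_{iu}=k$ and $a_{u,i+1}=1$, and direct its edges as $i\to u\to i+1$. Then $n=q^2+q$. Every vertex has equal indegree and outdegree, so the sum of the residuals of the arcs does not depend on $\bv$. At $\bv=\mathbf{0}$ all of them are nonnegative. They are therefore nonnegative at every solution of (\ref{eq:LP}) with $c_{ij}=1$.

The $q$ paths from hub $i$ to hub $i+1$ have different residual sums, so at least $q-1$ of them contain an arc with a positive residual. Put $x_i=-i$ at the hubs. Give every other item the value of one of its two neighbours, so that $\bx$ changes on an arc with a positive residual if there is one. Then $\gain(\bx)\ge(q-1)^2$ and $\loss(\bx)\le2q-1$. Every solution thus needs $\rho=\Omega(\sqrt n)$.
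\end{example}

\section{Every weighting method needs a logarithmic ratio}\label{sec:3}

A \emph{network} is a graph with two distinct terminals $s$ and $t$. The \emph{series composition} of two disjoint networks identifies $t$ of the first with $s$ of the second, and keeps the other two terminals. The \emph{parallel composition} identifies the two vertices $s$ and also the two vertices $t$. A \emph{series-parallel network} is built from single edges by these operations. A connected graph is \emph{series-parallel} if each of its blocks (maximal $2$-connected subgraphs and bridges) is a series-parallel network for some choice of terminals \cite{Duffin}.

\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $n\ge8^k$ be integers, and let $a>1$. There is an $n\times n$ incomplete pairwise comparison matrix with a series-parallel graph, in which every known element above the diagonal equals $a$, such that no weight vector is $\rho$-efficient with $\rho<k/4$.
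\end{theorem}

Such a matrix has no cyclic preferences. It lies on Saaty's scale if $a=2$, and its known elements are arbitrarily close to those of a consistent matrix if $a$ is close to $1$.

Define directed networks $N(k,p)$ for integers $k\ge0$ and $p\ge1$. The network $N(0,p)$ is a path of $p$ arcs directed from $s$ to $t$. The network $N(k+1,p)$ is the parallel composition of two \emph{branches}, each consisting of two \emph{parts}:
\begin{itemize}
\item the \emph{short branch} is the series composition of two copies of $N(k,p)$;
\item the \emph{long branch} is the series composition of two copies of $N(k,p+2^k)$.
\end{itemize}
These networks have no parallel edges and no directed cycles. A \emph{route} is a directed path from $s$ to $t$. By induction on $k$, the network $N(k,p)$ has at most $4^k(p+2^k-1)$ arcs, and the number $\lambda$ of arcs of any of its routes satisfies
\begin{equation}\label{eq:length}
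2^kp\le\lambda\le2^k(p+2^k-1).
\end{equation}
Put $a_{ij}=a$ for every arc $i\to j$, and let $\bv$ be arbitrary. A network is called \emph{positive} if the sum of the residuals along every route is positive, and \emph{negative} if every such sum is negative. In a series composition, the smallest sum along a route is the sum of the smallest sums in the two parts. Therefore a positive branch has a positive part. Likewise, a negative branch has a negative part.

\begin{lemma}\label{lem:cut}
If $N(k,p)$ is positive, then there is a direction $\bz$ on its vertices with $z_s=1$, $z_t=0$, $\gain(\bz)=2^k$ and $\loss(\bz)=0$. If it is negative, the same holds with $z_s=0$ and $z_t=1$.
\end{lemma}

\begin{proof}
Consider the positive case; the other one is symmetric. If $k=0$, some arc has a positive residual. Let $\bz$ be $1$ on the vertices before this arc and $0$ on those after it. If $N(k+1,p)$ is positive, then so are both branches. In each branch take the direction given by induction on a positive part, and extend it by a constant to the other part. The two directions agree at $s$ and $t$, and each gains $2^k$ edges and loses none.
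\end{proof}

The next lemma treats two opposite movements of the terminals together. This makes the estimate independent of $\bv$.

\begin{lemma}\label{lem:pair}
For every $\bv$ there are directions $\bx$ and $\bx'$ on $N(k,p)$ with $x_s=x'_t=1$ and $x_t=x'_s=0$ such that
\[
\gain(\bx)+\gain(\bx')\ge k2^{k-1},\qquad \loss(\bx)+\loss(\bx')\le2^{k+1}.
\]
\end{lemma}

\begin{proof}
We use induction on $k$, for all $p$ simultaneously. For $k=0$, let each direction change on a single arc.

Consider $N(k+1,p)$ and put $\lambda_0=2^{k+1}(p+2^k)$. By (\ref{eq:length}), the routes of the long branch have at least $\lambda_0$ arcs and those of the short branch have fewer. The residual sum of a route with $\lambda$ arcs is $\lambda\log a-(v_s-v_t)$. Hence the long branch is positive if $v_s-v_t<\lambda_0\log a$, and the short branch is negative otherwise.

Suppose that some branch is positive. Let $P$ be a positive part of it, let $Q$ be its other part, and let $u$ be their common vertex.
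\begin{itemize}
\item Set $x_s=1$, $x_u=1/2$ and $x_t=0$. On $P$ use the direction of Lemma \ref{lem:cut}, and on $Q$ use the first direction given by induction. Fit both to these terminal values by increasing affine maps.
\item Let $\bx'$ be the second direction given by induction on $Q$, extended by a constant to $P$.
\end{itemize}
On this branch the two directions together gain at least $2^k+k2^{k-1}$ edges and lose at most $2^{k+1}$. If a branch is negative instead, exchange the roles of $\bx$ and $\bx'$ to get the same bounds.

On the remaining branch, use the pair given by induction on one part and extend both directions by constants. This adds at least $k2^{k-1}$ gained edges and at most $2^{k+1}$ lost ones. The totals are at least $(k+1)2^k$ and at most $2^{k+2}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The graph of $N(k,1)$ is connected, contains a cycle and has at most $8^k$ edges. So it has at most $8^k$ vertices. Add new items, each joined only by an arc from $t$, until there are $n$ of them. Put $a_{ij}=a$ on all arcs, and number the items so that every arc leads to a larger index.

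Let $\bw$ be $\rho$-efficient. Take $\bx$ and $\bx'$ from Lemma \ref{lem:pair}, and give each new item the same value as $t$. Apply Lemma \ref{lem:direction} to both directions and add the two inequalities. This gives $k2^{k-1}\le\rho\,2^{k+1}$, that is, $\rho\ge k/4$.
\end{proof}

\section{A logarithmic ratio on series-parallel graphs by linear programming}\label{sec:4}

In Example \ref{ex:unweighted}, many cuts of equal capacity lie in series, and one flow saturates all of them. We now choose the coefficients of (\ref{eq:LP}) so that parts in series never have nearly equal capacities.

\begin{theorem}\label{thm:sp}
For every series-parallel graph $G$ there are coefficients $c_{ij}\in[1,3]$ such that, for every matrix with graph $G$, every solution of (\ref{eq:LP}) is $(12\log_2m+3)$-efficient.
\end{theorem}

Let $q=1+1/(2\log_2m)$. In each block, fix a sequence of compositions that builds it. Along this sequence, assign coefficients and a \emph{capacity} $\kappa$ to each network.
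\begin{itemize}
\item A single edge has coefficient $1$ and $\kappa=1$.
\item In a parallel composition, keep the coefficients and let $\kappa=\kappa_1+\kappa_2$.
\item In a series composition with $1/q<\kappa_1/\kappa_2<q$, multiply the coefficients and the capacity of the part with fewer edges by $q^2$ (either part if the numbers are equal). In any other series composition, keep them. In both cases the larger capacity is now at least $q$ times the smaller one. Let $\kappa$ be the smaller one.
\end{itemize}
Whenever the coefficient of an edge is multiplied, the number of edges of the network containing it at least doubles. Consequently,
\begin{equation}\label{eq:range}
1\le c_{ij}\le q^{2\log_2m}<3.
\end{equation}

\begin{lemma}\label{lem:sp}
Consider one of these networks. Let $f$ be a flow in it with $|f_{ij}|\le c_{ij}$, with net outflow $\tau$ at $s$ and zero net outflow at all non-terminal vertices. Then $|\tau|\le\kappa$. Moreover, for every $\bx$, with $\sigma=\sign(x_s-x_t)$,
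\begin{equation}\label{eq:sp}
\sum_{x_i>x_j}\left(\frac{c_{ij}}q-f_{ij}\right)\ \ge\ \frac{|\sigma|\kappa}{q}-\sigma\tau,
\end{equation}
where the sum runs over the edges of the network.
\end{lemma}

\begin{proof}
We use induction along the compositions. By homogeneity, the statement for a network stays true if its coefficients and capacity are multiplied by a common positive number.

For a single edge, $\tau=f_{st}$ and (\ref{eq:sp}) is an equality. For a parallel composition, add the inequalities of the two parts, which have the same $\sigma$.

In a series composition both parts carry the same value $\tau$, so $|\tau|\le\kappa$. Number the parts so that, after the rescaling, $\kappa=\kappa_1\le\kappa_2/q$. Let $\sigma_1,\sigma_2$ be their signs. By induction, the left side of (\ref{eq:sp}) is at least
\begin{equation}\label{eq:series}
\frac{|\sigma_1|\kappa_1+|\sigma_2|\kappa_2}{q}-(\sigma_1+\sigma_2)\tau .
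\end{equation}
If $\sigma_1\sigma_2=0$, then $\sigma=\sigma_1+\sigma_2$, and (\ref{eq:sp}) follows from $\kappa_1,\kappa_2\ge\kappa$. Otherwise $|\sigma_1+\sigma_2-\sigma|\le1$, so (\ref{eq:series}) is at least
\[
\frac{\kappa}{q}+\kappa-\sigma\tau-|\tau|\ \ge\ \frac{|\sigma|\kappa}{q}-\sigma\tau .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sp}]
Let $f$ be the circulation of Lemma \ref{lem:flow}. It is a sum of flows around cycles, and every cycle lies in one block. So its restriction to each block is a circulation. Apply Lemma \ref{lem:sp} with $\tau=0$ in every block and add the results. For every $\bx$, (\ref{eq:flow}) and (\ref{eq:range}) then give
\[
0\le\sum_{x_i>x_j}\left(\frac{c_{ij}}q-f_{ij}\right)
\le-\left(1-\frac1q\right)\gain(\bx)+3\left(1+\frac1q\right)\loss(\bx).
\]
Since $(q+1)/(q-1)=4\log_2m+1$, the theorem follows from Lemma \ref{lem:direction}.
\end{proof}

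As $m<n^2$, Theorems \ref{thm:lower} and \ref{thm:sp} match up to a constant factor.

\begin{corollary}\label{cor:sp}
The least $\rho$ such that every $n\times n$ incomplete pairwise comparison matrix with a series-parallel graph has a $\rho$-efficient weight vector is $\Theta(\log n)$.
\end{corollary}

\section{A subpolynomial ratio on every connected graph by linear programming}\label{sec:5}

In this section $L=\log_2n$ and $\alpha=1/(4L)$.

\begin{theorem}\label{thm:general}
Let $G$ be a connected graph on $n$ vertices and let $h\ge1$ be an integer. There are coefficients $c_{ij}>0$ such that, for every matrix with graph $G$, every solution $\bw$ of (\ref{eq:LP}) has the following properties.
\begin{itemize}
\item[(a)] It is $\rho$-efficient with $\rho=n^{2/h}(32L)^{h+1}$.
\item[(b)] No weight vector improves it in more than a $1-1/(128L)$ fraction of the known positions.
\end{itemize}
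For $h=\lceil\sqrt{\log n/\log\log n}\,\rceil$, the value in (a) is $\exp(O(\sqrt{\log n\log\log n}))$.
\end{theorem}

The proof divides $G$ into well connected classes, contracts them, and repeats. Edges between classes get coefficients so small that their flow cannot saturate a cut inside a class.

Let $H$ be a connected multigraph without loops on at most $n$ vertices, and let $K\ge1$. Given a partition of its vertices into classes, let $d(u)$ be the degree of $u$, and let $\partial(u)$ be the number of edges joining $u$ to other classes. Put
\[
\mu(u)=\alpha\left(\frac{d(u)}K+\partial(u)\right).
\]
The functions $d$, $\partial$ and $\mu$ are extended to sets by summation. Let $e(S,T)$ be the number of edges between disjoint sets $S$ and $T$. The following lemma is a form of the boundary-linked decomposition of \cite{GRST}. We include a proof to fix the constants.

\begin{lemma}\label{lem:partition}
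There is a partition with at most $|E(H)|/K$ edges between different classes such that
\begin{equation}\label{eq:linked}
e(S,C\setminus S)\ge\min\{\mu(S),\mu(C\setminus S)\}
\end{equation}
for every class $C$ and every $S\subseteq C$.
\end{lemma}

\begin{proof}
Begin with a single class. As long as some $S\subseteq C$ violates (\ref{eq:linked}), replace $C$ by $S$ and $C\setminus S$. Both sets are nonempty, so the process ends.

Consider the nonnegative quantity $\Phi=\sum_C\mu(C)\log_2|C|$. Initially
\[
\Phi\le\frac{2\alpha|E(H)|L}{K}=\frac{|E(H)|}{2K}.
\]
Suppose that a split cuts $\eta$ edges, and name its sides so that $|S|\le|C|/2$. With the old values of $\mu$, the split lowers $\Phi$ by at least $\mu(S)>\eta$. Updating $\partial$ then adds $2\alpha\eta$ to the total of $\mu$, which raises $\Phi$ by at most $2\alpha\eta L=\eta/2$. So $\Phi$ falls by at least $\eta/2$, and at most $|E(H)|/K$ edges are cut altogether.
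\end{proof}

Let $K_0=2$ and $K_1=\dots=K_h=n^{2/h}$, and start from $G_0=G$. For $\ell=0,\dots,h$, apply Lemma \ref{lem:partition} to $G_\ell$ with $K=K_\ell$. The edges inside the classes are said to have \emph{level} $\ell$. Delete them and shrink each class to a vertex, keeping parallel edges. The result is $G_{\ell+1}$. The multigraph $G_{h+1}$ has at most $m/(2n^2)<1$ edges, so every edge of $G$ receives a level. Give the edges of level $\ell$ the coefficient $(\alpha/2)^\ell$.

Fix a matrix with graph $G$, a solution of (\ref{eq:LP}), and the circulation $f$ of Lemma \ref{lem:flow}. Each edge of $G_\ell$ keeps the residual and the flow that it has in $G$. Then $f$ is a circulation on $G_\ell$, since the vertices of $G_\ell$ are sets of items. For a direction $\bx$ on the vertices of $G_\ell$, gained and lost edges are defined as before, and (\ref{eq:flow}) holds for them. Their numbers are denoted by $\gain_\ell(\bx)$ and $\loss_\ell(\bx)$.

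For $\ell\le h$ and each class $C$ of $G_\ell$, choose a $\mu$-median $\bar x_C$ of $\bx$ on $C$. That is, each of the sets $\{u\in C:x_u>\bar x_C\}$ and $\{u\in C:x_u<\bar x_C\}$ has $\mu$-value at most $\mu(C)/2$. The medians form a direction $\bar\bx$ on $G_{\ell+1}$. Let $Z$ be the set of vertices of $G_\ell$ at which $\bx$ differs from the median of their class.

\begin{lemma}\label{lem:median}
The direction $\bx$ loses at least $\mu(Z)/8$ edges of level $\ell$.
\end{lemma}

\begin{proof}
Fix a class $C$. Let $S=\{u\in C:x_u>\bar x_C\}$ and $\eta=e(S,C\setminus S)$. By (\ref{eq:linked}) and the choice of the median,
\[
\eta\ge\mu(S)\ge\alpha\,\partial(S).
\]
Each of these $\eta$ edges has level $\ell$ and is either gained or lost. Suppose that $\nu$ of them are lost. The other $\partial(S)$ edges leaving $S$ have level above $\ell$. Divide the net outflow from $S$ by $(\alpha/2)^\ell$ and use Lemma \ref{lem:flow}:
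\[
0\ \ge\ (\eta-\nu)-\nu-\frac\alpha2\,\partial(S)\ \ge\ \frac\eta2-2\nu .
\]
Thus at least $\mu(S)/4$ edges inside $C$ are lost. The same argument, applied to the net inflow into $S'=\{u\in C:x_u<\bar x_C\}$, gives at least $\mu(S')/4$ lost edges inside $C$. The average of the two bounds is $\mu(Z\cap C)/8$. Summing over the classes completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
(a) Let $\rho_\ell=n^{2/h}(32L)^{h+1-\ell}$. We show by downward induction on $\ell$ that $\gain_\ell(\bx)\le\rho_\ell\loss_\ell(\bx)$ for every direction $\bx$ on $G_\ell$. For $\ell=h+1$ there are no edges.

Let $\ell\le h$, and write $\loss_\ell(\bx)=\nu_{\mathrm{in}}+\nu_{\mathrm{out}}$, where $\nu_{\mathrm{in}}$ counts the lost edges of level $\ell$. Consider an edge with no endpoint in $Z$. If it lies inside a class, it is neither gained nor lost. Otherwise it has the same status under $\bx$ and under $\bar\bx$. Hence
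\[
\gain_\ell(\bx)\le\gain_{\ell+1}(\bar\bx)+d(Z),\qquad
\loss_{\ell+1}(\bar\bx)\le\nu_{\mathrm{out}}+\partial(Z).
\]
The induction hypothesis, the inequality $K_\ell\le\rho_{\ell+1}$ and Lemma \ref{lem:median} now give
\begin{align*}
\gain_\ell(\bx)&\le\rho_{\ell+1}\left(\nu_{\mathrm{out}}+\partial(Z)+\frac{d(Z)}{K_\ell}\right)
=\rho_{\ell+1}\left(\nu_{\mathrm{out}}+\frac{\mu(Z)}\alpha\right)\\
&\le\rho_{\ell+1}\left(\nu_{\mathrm{out}}+32L\,\nu_{\mathrm{in}}\right)\le\rho_\ell\loss_\ell(\bx).
\end{align*}
The case $\ell=0$ and Lemma \ref{lem:direction} prove (a).

(b) Let $\bx$ be a direction on $G_0$. A small perturbation makes its coordinates distinct and keeps every gained edge gained. Then each class has at most one vertex outside $Z$, so every edge of level $0$ meets $Z$. As $K_0=2$, there are at least $m/2$ such edges. Therefore $\mu(Z)\ge\alpha d(Z)/2\ge\alpha m/4$. By Lemma \ref{lem:median}, at least $\alpha m/32=m/(128L)$ edges are lost. The second statement of Lemma \ref{lem:direction} proves (b).
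\end{proof}

\begin{remark}
Lemma \ref{lem:partition} searches over all subsets of a class. The algorithm of Leighton and Rao \cite{LeightonRao} finds in polynomial time a cut whose ratio $e(S,C\setminus S)/\min\{\mu(S),\mu(C\setminus S)\}$ is within a factor $\gamma=O(\log n)$ of the minimum. Split a class only when this cut violates (\ref{eq:linked}). The bound on the number of cut edges is unchanged, and the final partition satisfies (\ref{eq:linked}) with $\alpha/\gamma$ in place of $\alpha$. The rest of the proof applies with this value. So coefficients for which Theorem \ref{thm:general} holds with $\gamma L$ in place of $L$ can be computed in polynomial time. They depend only on $G$ and $h$, and can be fixed before any comparison is made.
\end{remark}

\section{Conclusions and open questions}\label{sec:6}

\subsection{Conclusions}

Let $\rho(n)$ be the least number such that every $n\times n$ incomplete pairwise comparison matrix with a connected graph has a $\rho(n)$-efficient weight vector. We have proved that
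\[
\frac{\lfloor\log_8n\rfloor}{4}\ \le\ \rho(n)\ \le\ \exp\left(O\left(\sqrt{\log n\log\log n}\right)\right),
\]
and that the lower bound has the exact order within the class of series-parallel graphs. Efficiency can therefore be strengthened far beyond the ratio $m-1$ that it guarantees by itself, but not to a constant ratio. The results concern growth rates: the constants have not been optimized, and the bounds say little about small matrices.

\subsection{Open questions}

We have not closed the gap for arbitrary graphs. In particular, we do not know whether $\rho(n)=O(\log n)$, even if only planar graphs are allowed.

The coefficients in Sections \ref{sec:4} and \ref{sec:5} ignore the values of the comparisons. On series-parallel graphs this costs only a constant factor in the worst case. On other graphs, coefficients that depend on the matrix might do substantially better.

Theorem \ref{thm:lower} does not show that the logarithm in Theorem \ref{thm:general}(b) is necessary, because the directions in Lemma \ref{lem:pair} leave most comparisons unchanged. Is there an absolute constant $\varepsilon>0$ such that every incomplete matrix has a weight vector that cannot be improved in more than a $1-\varepsilon$ fraction of the known positions?

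\begin{thebibliography}{99}

\bibitem{ABET} N. Amenta, M. Bern, D. Eppstein, S.-H. Teng, Regression depth and center points, \emph{Discrete \& Computational Geometry} 23 (2000) 305--323.

\bibitem{BCC} R. Blanquero, E. Carrizosa, E. Conde, Inferring efficient weights from pairwise comparison matrices, \emph{Mathematical Methods of Operations Research} 64 (2006) 271--284.

\bibitem{BozokiCsato} S. Boz\'oki, L. Csat\'o, Theoretical properties of the eigenvector method, arXiv:2603.24274 (2026).

\bibitem{BF} S. Boz\'oki, J. F\"ul\"op, Efficient weight vectors from pairwise comparison matrices, \emph{European Journal of Operational Research} 264 (2018) 419--427; arXiv:1602.03311.

\bibitem{BFR} S. Boz\'oki, J. F\"ul\"op, L. R\'onyai, On optimal completion of incomplete pairwise comparison matrices, \emph{Mathematical and Computer Modelling} 52 (2010) 318--333.

\bibitem{CookKress} W. D. Cook, M. Kress, Deriving weights from pairwise comparison ratio matrices: an axiomatic approach, \emph{European Journal of Operational Research} 37 (1988) 355--362.

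\bibitem{CsatoBozoki} L. Csat\'o, S. Boz\'oki, Incomplete pairwise comparison matrices and their applications, arXiv:2603.26552 (2026).

\bibitem{Duffin} R. J. Duffin, Topology of series-parallel networks, \emph{Journal of Mathematical Analysis and Applications} 10 (1965) 303--318.

\bibitem{Fernandes} R. Fernandes, Condensation of the digraph associated with a reciprocal matrix and a vector, arXiv:2607.10279 (2026).

\bibitem{FJ1} S. Furtado, C. R. Johnson, The complete set of efficient vectors for a reciprocal matrix, arXiv:2305.05307 (2023).

\bibitem{FJ2} S. Furtado, C. R. Johnson, Efficiency analysis for the Perron vector of a reciprocal matrix, \emph{Applied Mathematics and Computation} 480 (2024) 128913.

\bibitem{Geoffrion} A. M. Geoffrion, Proper efficiency and the theory of vector maximization, \emph{Journal of Mathematical Analysis and Applications} 22 (1968) 618--630.

\bibitem{GRST} G. Goranci, H. R\"acke, T. Saranurak, Z. Tan, The expander hierarchy and its applications to dynamic graph algorithms, \emph{Proceedings of SODA 2021}, 2212--2228.

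\bibitem{Greenberg} J. Greenberg, Consistent majority rules over compact sets of alternatives, \emph{Econometrica} 47 (1979) 627--636.

\bibitem{GNRS} A. Gupta, I. Newman, Y. Rabinovich, A. Sinclair, Cuts, trees and $\ell_1$-embeddings of graphs, \emph{Combinatorica} 24 (2004) 233--269.

\bibitem{Harker} P. T. Harker, Incomplete pairwise comparisons in the analytic hierarchy process, \emph{Mathematical Modelling} 9 (1987) 837--848.

\bibitem{HuangKavitha} C.-C. Huang, T. Kavitha, Near-popular matchings in the roommates problem, \emph{SIAM Journal on Discrete Mathematics} 27 (2013) 43--62.

\bibitem{HMSSY} H. Huang, J. Ma, A. Shapira, B. Sudakov, R. Yuster, Large feedback arc sets, high minimum degree subgraphs, and long cycles in Eulerian digraphs, \emph{Combinatorics, Probability and Computing} 22 (2013) 859--873.

\bibitem{ImaseWaxman} M. Imase, B. M. Waxman, Dynamic Steiner tree problem, \emph{SIAM Journal on Discrete Mathematics} 4 (1991) 369--384.

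\bibitem{LeightonRao} T. Leighton, S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, \emph{Journal of the ACM} 46 (1999) 787--832.

\bibitem{McCutchen} R. M. McCutchen, The least-unpopularity-factor and least-unpopularity-margin criteria for matching problems with one-sided preferences, \emph{Proceedings of LATIN 2008}, LNCS 4957, 593--604.

\bibitem{Saaty} T. L. Saaty, A scaling method for priorities in hierarchical structures, \emph{Journal of Mathematical Psychology} 15 (1977) 234--281.

\end{thebibliography}

\end{document}
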